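# A short proof of the differentiability of implicitly defined functions in semi-parametric profile likelihood estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of a theorem of Hirose (*Bernoulli* **22** (2016) 589–614) on a profiled nuisance parameter defined by a fixed-point equation. The theorem says that the solution is twice continuously differentiable in the parameter of interest and Hadamard differentiable in the distribution function. We expand the solution once, around a point that need not solve the equation, and read all three derivatives from that expansion. No operator inverse is differentiated, the parameter set may have empty interior, and Hirose's "additional condition" is not needed.

## 1. Introduction

Let $\{p_{\theta,\eta}:\theta\in\Theta,\ \eta\in H\}$ be a semi-parametric model, with $\Theta$ open in $\mathbb R^d$ and $H$ convex in a Banach space $\mathcal B$. Profiling replaces $\eta$ by a maximizer $\eta_{\theta,F}$ of $\int\log p_{\theta,\eta}\,dF$, where $F$ is a c.d.f. Often this maximizer is known only through an equation

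$$
\eta=\Psi_{\theta,F}(\eta). \tag{1.1}
$$

Such equations occur in Murphy, Rossini and van der Vaart [9] and in Scott and Wild [12]. The methods of Murphy and van der Vaart [10] and of Hirose and Liu [8] get around the difficulty of differentiating the solution. The direct expansion of the profile likelihood in Hirose [6] needs two derivatives in $\theta$ and one in $F$.

Hirose [7, Theorem 3.1] obtained these derivatives when the derivative of $\Psi$ in $\eta$ has norm less than one. His proof takes a separate limit for each. It writes increments by means of path-dependent linear operators, supplied by an "additional condition", and inverts operators built from them. For the second derivative it splits a difference quotient into five terms.

The classical uniform contraction principle (Chow and Hale [3, Chapter 2]) concerns open sets. So does the short first-order proof of Arora, Browne and Daners [2, Theorem 7.2]. Glöckner and Neeb [5, Lemma 2.4] allow sets with dense interior. These results do not cover the present setting, since neither the c.d.f.s nor the probability densities in $L^1$ have interior points. The closest work in method is Sedro [13], who allows closed sets and starts from assumed Taylor expansions. He reaches the second derivative by differentiating the formula for the first.

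Our proof rests on one formula. If $e=\Psi_{\theta,F}(\eta)-\eta$ is the residual of an approximate solution $\eta$, then

$$
\eta_{\theta+a,F}=\eta+Re+La+\tfrac12Q(a,a)+o(\|e\|+|a|^2),
$$

with explicit continuous coefficients $R,L,Q$. Setting $a=0$ gives the derivative in $F$, and setting $e=0$ gives both derivatives in $\theta$.

The ingredients are classical. The point $\eta+Re$ is a Newton step, and the transfer of first-order behavior from an equation to its solution is the theme of Robinson [11]. Recovering derivatives from a locally uniform expansion is the converse of Taylor's theorem (Whitney [14], Abraham and Robbin [1]); we prove the case we use. Our contribution is to combine these ideas so that one calculation proves all the differentiability assertions.

Section 2 gives two examples that determine how the hypotheses of [7] must be read. Section 3 states and proves the theorem. Section 4 compares the proofs.

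## 2. Examples

The proof in [7] uses two properties that its statement does not spell out. It applies Banach's principle near the true value $\eta_0$, which presupposes that $H$ is complete there. It also treats continuity of a derivative as joint continuity in all the variables. The theorem is false if either property is simply omitted.

In both examples $\Theta=\mathbb R$, $\mathcal B=\mathbb R^2$, $\theta_0=0$, $\eta_0=(0,0)$, and $\Psi$ does not depend on $F$. The examples play no part in the proof.

### 2.1. Example 1 (a set that is not locally closed)

Let $H=\{(x,y):y>0\}\cup\{(0,0)\}$ and

$$
\Psi_\theta(x,y)=\bigl(\theta,\ (x-\theta)^2+y/2\bigr).
$$

This polynomial map sends the convex set $H$ into itself. At $\theta=0$ it fixes $\eta_0$, and its derivative in $\eta$ there has norm $1/2$. The only possible fixed point is $(\theta,0)$, which is outside $H$ for $\theta\ne0$.

### 2.2. Example 2 (separately continuous derivatives)

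Let $H=\mathbb R^2$, and take a smooth $\chi$ supported in $[1/2,2]$ with $\chi(1)=1$. Put

$$
\Psi_\theta(x,y)=(\theta,f(\theta,x)),\qquad f(\theta,x)=\theta|\theta|\,\chi(x/\theta),\qquad f(0,x)=0.
$$

The function $f$ is smooth off the origin and vanishes near every other point of the two axes. Hence all its iterated partial derivatives exist, vanish on the axes, and are smooth in each variable separately. The first partial derivatives are $O(|\theta|)$, so they are even jointly continuous. The derivative of $\Psi_0$ in $\eta$ is zero. Yet the solution $(\theta,\theta|\theta|)$ has no second derivative at $0$.

## 3. Main results

The set $\mathcal F$ of c.d.f.s carries the sup-norm. Derivatives are regarded as linear or bilinear maps and carry the operator norm.

*Definition (Hadamard differentiability).* A map $\psi$ on a subset $T$ of a normed space has Hadamard derivative $d\psi(x)$ at $x$ if $d\psi(x)$ is a bounded linear map and

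$$
\psi(x_t)=\psi(x)+t\,d\psi(x)h+o(t)
$$

whenever $x_t\in T$ and $x_t=x+th+o(t)$ as $t\downarrow0$.

Such a map is continuous at $x$. Indeed, if $t_n=\|x_n-x\|^{1/2}$ decreases strictly to $0$, apply the definition with $h=0$ to the path equal to $x_n$ at $t_n$ and to $x$ elsewhere.

Dots denote derivatives in $\theta$. Thus $d_\eta\dot\Psi(a,u)$ is the derivative of $\dot\Psi a$ with respect to $\eta$ in the direction $u$.

*Note on calculus along segments.* If $\phi:[0,1]\to\mathcal B$ is $C^m$, $m\geq1$, the mean value inequality and Taylor's formula [4, Chapter VIII] give

$$
\|\phi(1)-\phi(0)\|\le\sup_s\|\phi'(s)\|,\qquad
\Bigl\|\phi(1)-\sum_{j=0}^m\frac{\phi^{(j)}(0)}{j!}\Bigr\|\le\sup_s\|\phi^{(m)}(s)-\phi^{(m)}(0)\|. \tag{3.1}
$$

On a convex set we apply these to $\phi(s)=\psi(x+su)$. Its first two derivatives are $d\psi(x+su)u$ and $d^2\psi(x+su)(u,u)$, by the definition with $h=\pm u$. No interior point is needed.

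A continuous second derivative $d^2\psi(x)$ is symmetric on the closed linear span of $T-x$. To see this, take $u,v\in T-x$, equate the mixed partial derivatives of $\psi(x+su+tv)$ at small $s,t>0$, and let $s,t\downarrow0$.

*Note on conventions.* We make explicit the two conventions discussed in Section 2.

- **(C1)** The five derivatives in $\theta$ and $\eta$ listed in (A1) below are continuous in $(\theta,F,\eta)$. (In [7], continuity is part of the definition of a Hadamard derivative.)
- **(C2)** Some closed ball about $\eta_0$ meets $H$ in a closed set. This holds, for example, if $H$ is closed or open. It is used only for existence.

**Theorem 3.1 (Hirose [7]).** *Let $\Psi:\Theta\times\mathcal F\times H\to H$ satisfy the following, under the conventions above.*

- **(A1)** *Near $(\theta_0,F_0,\eta_0)$, the derivatives $\dot\Psi$, $\ddot\Psi$ and the Hadamard derivatives $d_\eta\Psi$, $d_\eta^2\Psi$, $d_\eta\dot\Psi$, $d_F\Psi$ exist.*
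- **(A2)** $\Psi_{\theta_0,F_0}(\eta_0)=\eta_0$.
- **(A3)** $\|d_\eta\Psi_{\theta_0,F_0}(\eta_0)\|<1$.

*Then, for $(\theta,F)$ near $(\theta_0,F_0)$, equation (1.1) has a unique solution $\eta_{\theta,F}$ near $\eta_0$. It is twice continuously differentiable in $\theta$ and Hadamard differentiable in $F$. Writing $R=[I-d_\eta\Psi]^{-1}$, we have, for $a,b\in\mathbb R^d$,*

$$
\dot\eta\,a=R\,\dot\Psi a, \tag{3.2}
$$

$$
\ddot\eta(a,b)=R\bigl[\ddot\Psi(a,b)+d_\eta\dot\Psi(a,\dot\eta b)+d_\eta\dot\Psi(b,\dot\eta a)+d_\eta^2\Psi(\dot\eta a,\dot\eta b)\bigr], \tag{3.3}
$$

$$
d_F\eta=R\,d_F\Psi, \tag{3.4}
$$

*where the derivatives of $\Psi$ are evaluated at $(\theta,F,\eta_{\theta,F})$. If $d_F\Psi$ is continuous, so is $d_F\eta$.*

### 3.1. Proof of Theorem 3.1

*Existence.* Choose an open ball $U$ about $\theta_0$, an open neighborhood $V$ of $F_0$ in $\mathcal F$, and a closed set $K=\{\eta\in H:\|\eta-\eta_0\|\le r\}$ with $r>0$. Take them so small that (A1) holds on $Z=U\times V\times K$, with $\|d_\eta\Psi\|\le q<1$ and $\|\dot\Psi\|\le M$ for some constants $q,M$. For arguments in $Z$, the mean value inequality gives

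$$
\|\Psi_{\theta+a,F}(\eta+\delta)-\Psi_{\theta,F}(\eta)\|\le M|a|+q\|\delta\|. \tag{3.5}
$$

Since $\Psi$ is also continuous in $F$, it is continuous on $Z$. By (A2), we may shrink $U$ and $V$ until $\|\Psi_{\theta,F}(\eta_0)-\eta_0\|\le(1-q)r$. Then each $\Psi_{\theta,F}$ is a contraction of the complete set $K$ into itself. By Banach's principle it has a unique fixed point $\eta_{\theta,F}\in K$.

*The expansion.* At every point $z=(\theta,F,\eta)$ of $Z$, whether or not it solves (1.1), define

$$
e=\Psi_{\theta,F}(\eta)-\eta,\qquad R=[I-d_\eta\Psi]^{-1}=\sum_{n\ge0}(d_\eta\Psi)^n,\qquad L=R\dot\Psi,
$$

and let $Q(a,b)$ be the right side of (3.3) with $L$ in place of $\dot\eta$. All four are continuous in $z$. Let $z$ tend to any point $z_*\in Z$ at which $e=0$, and let $a\to0$. We claim that

$$
\eta_{\theta+a,F}=\eta+Re+La+\tfrac12Q(a,a)+o(\rho),\qquad \rho=\|e\|+|a|^2. \tag{3.6}
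$$

Here and in the proof of the claim, coefficients and derivatives with no base point shown are evaluated at $z$.

Put $\delta=\eta_{\theta+a,F}-\eta$. The left side of (3.5) is then $\|\delta-e\|$, so

$$
(1-q)\|\delta\|\le\|e\|+M|a|.
$$

Thus $\delta\to0$ and $\|\delta\|^2=O(\rho)$. Taylor's formula in $\theta$ gives

$$
\eta+\delta=\Psi_{\theta+a,F}(\eta+\delta)
=\Psi_{\theta,F}(\eta+\delta)+\dot\Psi_{\theta,F}(\eta+\delta)a+\tfrac12\ddot\Psi(a,a)+o(|a|^2).
$$

Expand the first term on the right to second order in $\delta$, and the second term to first order. All the segments involved shrink to $z_*$. By (3.1) and (C1), the new remainders are therefore $o(\|\delta\|^2)$ and $o(|a|\|\delta\|)$. Hence

$$
[I-d_\eta\Psi]\delta=e+\dot\Psi a+\tfrac12\bigl\{\ddot\Psi(a,a)+2\,d_\eta\dot\Psi(a,\delta)+d_\eta^2\Psi(\delta,\delta)\bigr\}+o(\rho).
$$

Both $e$ and the expression in braces are $O(\rho)$, so $\delta=La+O(\rho)$. Replacing $\delta$ by $La$ inside the braces therefore makes an error $O(\rho(|a|+\|\delta\|))=o(\rho)$. Applying $R$ gives (3.6).

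*Differentiability in $F$: take $a=0$.* Apply (3.6) at $z=(\theta',F',\eta_{\theta,F})$ with $(\theta',F')\to(\theta,F)$. It reads

$$
\eta_{\theta',F'}-\eta_{\theta,F}=Re+o(\|e\|),\qquad e=\Psi_{\theta',F'}(\eta_{\theta,F})-\Psi_{\theta,F}(\eta_{\theta,F}).
$$

In particular the solution is continuous. If $\theta'=\theta$ and $F'=F+th+o(t)$, then $e=t\,d_F\Psi_{\theta,F}(\eta_{\theta,F})h+o(t)$ by the definition of $d_F\Psi$. This proves Hadamard differentiability and (3.4). The last assertion of the theorem follows from (3.4).

*Differentiability in $\theta$: take $e=0$.* Fix $F$. Write $L_\tau,Q_\tau$ for the values of $L,Q$ at $z=(\tau,F,\eta_{\tau,F})$. They are continuous in $\tau$, and (3.6) becomes

$$
\eta_{\tau+a,F}-\eta_{\tau,F}=L_\tau a+\tfrac12Q_\theta(a,a)+o(|a|^2)\qquad\text{as }(\tau,a)\to(\theta,0). \tag{3.7}
$$

Taking $\tau=\theta$ proves (3.2). It also shows that $L_\theta a$ lies in the closed linear span of $H-\eta_{\theta,F}$, so $Q_\theta$ is symmetric.

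Now fix $a,b$ and apply (3.7) to the step from $\theta$ to $\theta+tb$ and to the step from $\theta+tb$ to $\theta+t(a+b)$. The two increments add up to the increment over the direct step from $\theta$ to $\theta+t(a+b)$. Therefore, as $t\to0$,

$$
\begin{aligned}
t\,(L_{\theta+tb}-L_\theta)a
&=\tfrac12t^2\bigl\{Q_\theta(a+b,a+b)-Q_\theta(a,a)-Q_\theta(b,b)\bigr\}+o(t^2)\\
&=t^2Q_\theta(a,b)+o(t^2).
\end{aligned}
$$

Dividing by $t^2$ shows that the second partial derivatives exist and are given by (3.3). They are continuous, so the solution is $C^2$ in $\theta$. ∎

## 4. Discussion

The existence step is the usual one, as in [7]. The saving comes afterwards, from two choices.

First, a change of $F$ is treated as a residual. We never use Taylor's formula in $F$, and the definition of $d_F\Psi$ is applied once, at a fixed base point. This removes the additional condition of [7], its path-dependent operators, and the need to control their limits and inverses.

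Second, we never differentiate the first-derivative equation. Both [7] and [13] do, as does the textbook proof of the uniform contraction principle. That route needs a first-order proof and then a second argument, which requires the operator $d_\eta\Psi$ to be differentiable along the solution. Its derivative in $\theta$ is not among those listed in (A1). A complete proof on those lines must construct it by an interchange theorem on the closed span of $H-H$. It must then apply a chain rule on a set without interior, and either differentiate the inverse or take a further limit. Expanding first in $\theta$ and then in $\eta$ produces exactly the derivatives that (A1) provides, and (3.3) appears as a coefficient.

The proof also uses less than (C1) and (C2). The second derivatives need only be continuous in $(\theta,\eta)$ for each fixed $F$. Indeed, $F$ is fixed in (3.7), and for $a=0$ the first-order Taylor formula already gives (3.6). Condition (C2) enters only through Banach's principle. For an arbitrary convex $H$, all the differentiability conclusions hold as soon as solutions in $K$ exist for $(\theta,F)$ near $(\theta_0,F_0)$. Example 1 shows that this proviso cannot be removed.
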